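\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,fullpage}
\DeclareMathOperator{\HSIC}{HSIC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Worst-case second-level sensitivity analysis with a simulation budget independent of the number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The results of a global sensitivity analysis depend on the laws assigned to the $d$ independent inputs of a simulator. We determine when the range of these results, under a simultaneous perturbation of all the laws, can be estimated from a number of runs that does not grow with $d$. No regularity of the simulator is assumed. First, we allow every product law within a given $\chi^2$ divergence of a reference law. One random factorial design then recovers the whole set of attainable means of any bounded Hilbert-valued quantity, at a cost polynomial in the divergence and the inverse accuracy, and free of $d$. Second, we restrict each law to a prescribed compact family and bound the total cost of the perturbations. The number of runs is bounded in $d$ if and only if the small cost balls of a single input, once rescaled, tend to a centered ellipsoid. For any other limit shape and any $\gamma>0$, every sequential procedure needs $d^{1-\gamma}$ runs to reach some fixed accuracy. An i.i.d.\ sample from the best fixed sampling law needs order $d$ runs, whatever the shape. In the favorable cases, the set of attainable vectors of all $d$ HSIC measures is obtained from $O(\log d)$ runs, the order already required when the input laws are known.
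\end{abstract}

\section{Introduction}

A numerical simulator often has many uncertain inputs and can be run only a limited number of times. First-level global sensitivity analysis (GSA1) uses these runs to decide which inputs drive the output. Its conclusions hold for the input laws that the analyst has assumed, and these laws are rarely known exactly.

\smallskip
\textbf{Uncertain input laws and GSA2.} Meynaoui, Marrel and Laurent \cite{MML} ask how this second level of uncertainty affects GSA1 results, and call the problem GSA2. They work with the Hilbert-Schmidt independence criterion (HSIC) \cite{Gretton}, in part because the cost of estimating it does not depend on the number $d$ of inputs. They put a prior on the input laws and treat all of them in a \emph{single loop}, by reweighting one i.i.d.\ sample. Their conclusion suggests a comparison with formulations based on bounds and on perturbed laws. We adopt such a formulation: the target is the \emph{set of all results} that admissible input laws can produce.

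\smallskip
\textbf{Existing robustness methods.} The perturbed-law indices of \cite{Lemaitre}, and their version on Fisher spheres \cite{Gauchy}, modify one input law at a time. In \cite{Hart}, the marginals are moved along a locally optimal direction. In \cite{Ghosh}, a worst case over several independent input laws is sought by a stochastic gradient method. To our knowledge, none of these methods has a guarantee on the global worst case that is uniform in $d$. Independence makes the optimization non-convex, and many negligible perturbations can add up to a large effect.

\smallskip
\textbf{Can the budget remain free of the dimension?} We fix the total size of the perturbation and let it be spread over the inputs in any way. The answer has three parts.
\begin{itemize}
\item If the marginals are unrestricted within a $\chi^2$ ball, the number of runs can be made independent of $d$ and of the input spaces (Theorem \ref{th1}).
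\item If they are restricted to a family, this is possible exactly when the family looks like a centered ellipsoid near the reference law (Theorem \ref{th2}). For example, a parameter that may move in both directions gives a bounded cost, whereas one that may only increase gives a cost polynomial in $d$.
\item For every such family, a single loop with a fixed sampling law costs order $d$ runs, however that law is chosen and the sample processed (Theorem \ref{th2}).
\end{itemize}

\textbf{Earlier ideas used here.} The closest dimension-free results come from property testing. In Gaussian space, \cite{DMN} estimates the best correlation of a black box with functions of a few linear forms, using rotation invariance. In \cite{BHN}, the largest overlap of a quantum state with a product state is shown to change little when the subsystems are merged into random blocks. We borrow this idea for Proposition \ref{grouping}, where positivity and the divergence constraint must also be preserved. Proposition \ref{levels} is related to the sampling of dense constraint problems of fixed arity \cite{Alon}. Reading the value of an influential variable without identifying it comes from \cite{Fischer,Diakonikolas}. Matching the moments of random coefficients was used in \cite{Chen} against non-adaptive monotonicity tests. Our lower bound adds an analytic estimate that covers sequential procedures.

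\smallskip
Section \ref{sec2} introduces the design and treats unrestricted marginals. Section \ref{sec3} gives the characterization for prescribed families. Section \ref{sec4} applies both to usual families and to HSIC. The proofs are in the appendices.

\section{Statistical inference around the set of attainable results}\label{sec2}

Let $Y=\mathcal M(X_1,\dots,X_d)$, where $\mathcal M$ is measurable and $X_k$ takes values in a standard Borel space $\X_k$. The reference law is $P=P_1\otimes\dots\otimes P_d$. A run at $x$ gives access to $g(x)=\Phi(x,\mathcal M(x))$, where $\Phi$ is a known measurable map into the unit ball of a separable Hilbert space $\Hb$. The quantity of interest under a law $Q$ is $\E_Qg$. Failure probabilities have this form, and HSIC measures are functions of such means. We write $[m]=\{1,\dots,m\}$, and $d_H$ for the Hausdorff distance. Norms of functions are $L^2$ norms under the reference law.

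\subsection{Review on product perturbations}

A product law with a square-integrable density with respect to $P$ has density $\prod_k(1+u_k)$, where $u_k$ lies in the space $L^2_0(P_k)$ of centered functions. For any such array $u=(u_k)$, even when some $1+u_k$ takes negative values, we set
\[
\|u\|^2=\sum_k\|u_k\|^2,\qquad u_S=\prod_{k\in S}u_k,\qquad F_g(u)=\E_P\Big[g\prod_k(1+u_k)\Big]=\sum_{S\subset[d]}\E_P[g_Su_S].
\]
Here $g=\sum_Sg_S$ is the orthogonal Hoeffding decomposition \cite[Chapter 8]{ODonnell}. We use the damped total effects
\begin{equation}\label{tau}
\tau(A)=\sum_{S\cap A\ne\emptyset}2^{-|S|}\|g_S\|^2,\qquad \tau_k=\tau(\{k\}).
\end{equation}
They satisfy $\max_{k\in A}\tau_k\le\tau(A)\le\sum_{k\in A}\tau_k$ and $\sum_k\tau_k\le1/2$.

Let $X\sim P$, and let $X^E$ be obtained by resampling the coordinates outside $E\subset[d]$. The pick-freeze identity reads $\E\langle g(X),g(X^E)\rangle=\sum_{S\subset E}\|g_S\|^2$. For a uniformly random subset $E$, it gives
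\begin{equation}\label{pf}
\tau(A)=\E\langle g(X),g(X^E)-g(X^{E\setminus A})\rangle,\qquad
\tau_k=\E\big[(2\cdot\one_{k\in E}-1)\langle g(X),g(X^E)\rangle\big].
\end{equation}
By Hoeffding's inequality, $O(\eta^{-2}\log(2/\delta))$ runs therefore estimate a given $\tau(A)$ within $\eta$ with probability $1-\delta$.

\begin{prop}\label{stab}
If $\|u\|,\|u'\|\le R$, then $\|F_g(u)-F_g(u')\|\le e^{R^2}\|u-u'\|$. If moreover $u$ and $u'$ agree outside $A$, then $\|F_g(u)-F_g(u')\|\le2e^{R^2}\sqrt{\tau(A)}$.
\end{prop}

The proof is given in Appendix \ref{appA}.

\subsection{Estimation with a sample generated from a random factorial design}

Let $\kappa(Q)=\|\mathrm dQ/\mathrm dP\|^2=1+\chi^2(Q\|P)$ be the second moment of the importance weights. For $K\ge1$, the set of attainable results is
\[
\A_K=\{\E_Qg:\ Q=Q_1\otimes\dots\otimes Q_d,\ Q\ll P,\ \kappa(Q)\le K\}.
\]
Algorithm \ref{alg1} merges the inputs into $q$ factors with $m$ levels each. It then reweights the levels, so that the number of weights does not involve $d$.

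\begin{algorithm}[h]
\caption{\textit{Worst-case GSA2 with a random factorial design}}\label{alg1}
\textbf{Input:} $K\ge1$ and positive integers $q,m,n$ with $n\ge\max(2,qm)$. All draws are independent.
\begin{enumerate}
\item \textbf{Form the groups.} Draw $\pi(1),\dots,\pi(d)$ uniformly in $[q]$, and set $G_j=\pi^{-1}(j)$.
\item \textbf{Draw the levels.} Draw $Z^{(1)},\dots,Z^{(m)}$ from $P$. For $I\in[q]\to[m]$, written $I=(I_1,\dots,I_q)$, let $x(I)$ be the point that coincides with $Z^{(I_j)}$ on $G_j$ for every $j$.
\item \textbf{Run the simulator.} Draw $I^{(1)},\dots,I^{(n)}$ uniformly in $[m]^q$, and observe $\Gamma_i=g(x(I^{(i)}))$.
\item \textbf{Reweight.} For $1\le K'\le K$, let $\mathcal W_{K'}$ be the set of functions $W(I)=\prod_jw_j(I_j)$ with
\[
w_j\ge0,\qquad\frac1m\sum_{a=1}^mw_j(a)=1,\qquad\prod_{j=1}^q\frac1m\sum_{a=1}^mw_j(a)^2\le K'.
\]
With $M=(K^2n/(q^2m\log n))^{1/4}$, return
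\[
\widehat\A_{K'}=\Big\{\frac1n\sum_{i=1}^n\min\{W(I^{(i)}),M\}\,\Gamma_i:\ W\in\mathcal W_{K'}\Big\}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th1}
There is a universal constant $C$ such that, for all $d$, $P$, $\Hb$ and $g$,
\[
\E\sup_{1\le K'\le K}d_H(\widehat\A_{K'},\A_{K'})\le C\bigg[\Big(\frac{K^5}q\Big)^{1/4}+\Big(\frac{K^3q^4}m\Big)^{1/4}+\Big(\frac{K^2q^2m\log n}n\Big)^{1/4}\bigg].
\]
In particular, an expected error $\eps\in(0,1)$ is reached with a number of runs polynomial in $K/\eps$. The same holds for a stochastic simulator whose run at $x$ returns, independently of the other runs, a vector of norm at most $1$ with mean $g(x)$.
\end{theorem}

The theorem follows from three comparisons, proved in Appendix \ref{appB}. Define $\A^\pi_{K'}$ like $\A_{K'}$, but require only the groups to be independent under $Q$. Let $\A^{\pi,Z}_{K'}=\{\E_I[W(I)g(x(I))]:W\in\mathcal W_{K'}\}$, with $I$ uniform in $[m]^q$. The suprema below are over $1\le K'\le K$.

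\begin{prop}\label{grouping}
$\E\sup d_H(\A_{K'},\A^\pi_{K'})\le4(K^5/q)^{1/4}$.
\end{prop}
\begin{prop}\label{levels}
$\E\sup d_H(\A^\pi_{K'},\A^{\pi,Z}_{K'})\le7q(K^3/m)^{1/4}$.
\end{prop}
\begin{prop}\label{runs}
$\E\sup d_H(\A^{\pi,Z}_{K'},\widehat\A_{K'})\le C(K^2q^2m\log n/n)^{1/4}$.
\end{prop}

\begin{remark}
The exponents are large and have not been optimized, but a polynomial dependence is necessary. Take one uniform input and $K\ge2$. If $g$ is the indicator of an unknown set of probability $p\le1/K$, then $\sup\A_K\ge\sqrt{(K-1)p(1-p)}$. Distinguishing it from $g=0$ takes order $1/p$ runs. Hence at least order $K/\eps^2$ runs are needed for small $\eps$.
\end{remark}

\section{New methodology for prescribed families of laws}\label{sec3}

\subsection{Issues raised by a prescribed family}

In applications, each law is usually confined to a parametric family or to mixtures of expert opinions. The ambiguity set is then smaller, but it may be much harder to explore.

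Suppose that all inputs share a space $\X_0$ and a reference law $P_0$. The admissible densities are $1+u$ for $u\in\U\subset L_0^2(P_0)$, with $0\in\U$. A perturbation has a cost $D(u)\in[0,\infty)$, with $D(0)=0$. For a total cost $B>0$, the set of attainable results is
\[
\mathcal S_B(g)=\Big\{F_g(u):\ u\in\U^d,\ \sum_kD(u_k)\le B\Big\}.
\]
We make one assumption, which says that the cost is locally of second order.

\smallskip
\textbf{(H)} \emph{The set $\U$ is relatively compact in $L^2(P_0)$. As $r\downarrow0$, the sets $T_r=\{u/r:u\in\U,\ D(u)\le r^2\}$ converge for $d_H$ to a compact set $T\neq\{0\}$.}

\smallskip
We call $T$ the \emph{tangent body}. It is a \emph{centered ellipsoid} if it is the image of the closed unit ball of a Hilbert space under a bounded linear map.

For $g:\X_0^d\to\{-1,1\}$, the number $V(g)=\sup\mathcal S_B(g)$ is a worst-case failure probability, up to an affine change. Let $N(d,\eps)$ be the least number of runs with which some procedure estimates $V(g)$ within $\eps$, with probability at least $2/3$, for every measurable $g$ of this kind. The procedure may be randomized and may choose each run after seeing the previous ones. Let $N^{\mathrm{iid}}(d,\eps)$ be the same quantity for single loops. These draw the runs independently from one non-random law on $\X_0^d$, which may be chosen freely, and process the sample in any way.

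\begin{theorem}\label{th2}
Fix $P_0$, $\U$, $D$ and $B$, and assume \emph{(H)}.
\begin{enumerate}
\item[(a)] Suppose that $T$ is a centered ellipsoid. For all $\eps,\delta>0$, a number of runs independent of $d$, $\Hb$ and $g$ suffices to produce a set $\widehat{\mathcal S}$ such that $d_H(\widehat{\mathcal S},\mathcal S_B(g))\le\eps$ with probability at least $1-\delta$. In particular, $\sup_dN(d,\eps)<\infty$ for every $\eps>0$.
\item[(b)] Suppose that $T$ is not a centered ellipsoid. For every $\gamma\in(0,1)$, there is $\eps>0$ such that $N(d,\eps)\ge d^{1-\gamma}$ for all large $d$.
\item[(c)] In both cases, for every small enough $\eps>0$, there are $c,C>0$ such that $cd\le N^{\mathrm{iid}}(d,\eps)\le Cd$ for all large $d$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix \ref{appC} and the lower bounds in Appendix \ref{appD}.

\begin{remark}
An additive model $d^{-1/2}\sum_k\xi_k(x_k)$ shows where the ellipsoid comes from. Let $\sigma(\xi)=\sup_{v\in T}\langle\xi,v\rangle$. For large $d$, the largest shift of the mean is close to $(Bd^{-1}\sum_k\sigma(\xi_k)^2)^{1/2}$. Our lower bound shows that a small number of noisy runs reveals only low-order moments of the coefficients $\xi_k$. These moments determine the shift only if $\sigma^2$ is a polynomial, which happens exactly when $T$ is a centered ellipsoid.
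\end{remark}

\subsection{Algorithm for an ellipsoidal tangent body}

The few influential inputs are sensitive to the exact shape of the family, whereas the others are sensitive only to $T$. Algorithm \ref{alg2} treats the former by likelihood ratios and the latter by Algorithm \ref{alg1}. The \emph{leader} of a nonempty group of inputs is its element with the largest $\tau_k$, ties being broken by index.

The algorithm uses a finite partition of $\X_0$ into \emph{cells} of positive probability. We write $\bar u$ for the conditional expectation of $u$ given the cell. The image $\bar T$ of $T$ is a finite-dimensional centered ellipsoid. Thus $\bar T=\{t\cdot e:t\in\mathbb R^p,\ |t|\le1\}$ for some centered functions $e=(e_1,\dots,e_p)$ that are constant on cells, where $|t|$ is the Euclidean norm. We fix $\alpha\in(0,1]$ such that $\alpha\sum_l|e_l|\le1$ everywhere.

\begin{algorithm}[h]
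\caption{\textit{Worst-case GSA2 in a prescribed family}}\label{alg2}
\textbf{Input:} the partition, a threshold $\theta\le1/8$ and an integer $q_0$. Every value of $\tau$ below is estimated within $\theta/8$ from fresh runs, using \eqref{pf}.
\begin{enumerate}
\item \textbf{Screen groups.} Assign the inputs independently and uniformly to $q_0$ groups. Retain the groups $G$ whose estimated $\tau(G)$ is at least $\theta$. Let $O$ be the set of inputs in the other groups. The leaders of the retained groups form a set $J$. They are indexed by their groups and are never identified.
\item \textbf{Define an auxiliary simulator} with inputs $z\in\{-1,1\}^{O\times[p]}$ and uniform reference law. Draw the $X_k$ independently, from $(1+\alpha z_k\cdot e)P_0$ if $k\in O$ and from $P_0$ otherwise. Return
\[
\Gamma=\big(g(X)\one_{X_J\in\mathbf c}\big)_{\mathbf c},
\]
where $\mathbf c$ ranges over the $J$-tuples of cells. The cell containing the value of the leader of $G$ is taken to be the cell $c$ with the largest estimated $\tau(\{k\in G:X_k\in c\})$.
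\item \textbf{Reweight.} Apply Algorithm \ref{alg1} to this simulator with $K=e^{B/\alpha^2}$. For $u\in\U^J$, set
\[
b(u)=B-\sum_{k\in J}D(u_k),\qquad\Lambda_uy=\sum_{\mathbf c}y_{\mathbf c}\prod_{k\in J}\big(1+\bar u_k(\mathbf c_k)\big).
\]
Return $\widehat{\mathcal S}=\bigcup_{u:\,b(u)\ge0}\Lambda_u\widehat\A_{\exp(b(u)/\alpha^2)}$.
\end{enumerate}
\end{algorithm}

\section{Application of the methodology}\label{sec4}

\subsection{Usual families of input laws}

\textbf{Uncertain parameters.} Let $\vartheta\mapsto f_\vartheta/f_{\vartheta_0}$ be continuous and injective from a compact box to $L^2(P_0)$, with an injective derivative at $\vartheta_0$. Take as cost a positive definite quadratic form in $\vartheta-\vartheta_0$, such as the Fisher information. If $\vartheta_0$ is interior, then $T$ is a centered ellipsoid and the budget is bounded in $d$. This covers each of the truncated normal and triangular families of the reactor study in \cite{MML}, with a central reference value. If $\vartheta_0$ lies on the boundary, then $T$ is not symmetric and part (b) applies. Part (b) also applies at an interior point when the cost is the square of a non-Euclidean norm.

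\smallskip
\textbf{Expert opinions.} Consider the mixtures of the uniform, triangular and truncated normal laws of the analytical example in \cite{MML}. Let the cost be the squared Euclidean distance between mixture weights. Around the equally weighted mixture, $T$ is an ellipse and the budget is bounded. Around the uniform law, $T$ is a sector and the budget grows polynomially with $d$.

\subsection{Attainable vectors of HSIC measures}

Fix kernels bounded by $1$, with measurable feature maps $\phi_k$ for $X_k$ and $\phi$ for $Y$ into separable Hilbert spaces. Recall that
\[
\HSIC_k(Q)=\big\|\E_Q[\phi_k(X_k)\otimes\phi(Y)]-\E_Q\phi_k(X_k)\otimes\E_Q\phi(Y)\big\|^2.
\]

\begin{corollary}\label{cor}
Let $Q$ range over the laws of Theorem \ref{th1} or of Theorem \ref{th2}(a). For fixed $\eps,\delta\in(0,1)$, the set of vectors $(\HSIC_k(Q))_{k\le d}$ can be estimated from $O(\log d)$ runs, with probability at least $1-\delta$, within Hausdorff distance $\eps$ for the maximum norm. In the setting of Theorem \ref{th1}, all the runs can be chosen in advance, and their number is at most $CK^4\eps^{-2}\log(2d/\delta)+\mathrm{poly}(K/(\eps\delta))$.
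\end{corollary}

The proof is given in Appendix \ref{appE}. The estimated set gives $\inf_Q(\HSIC_k(Q)-\HSIC_l(Q))$ within $2\eps$ for all pairs $(k,l)$. Up to this margin, it tells which comparisons between inputs hold under every admissible law.

\begin{remark}
Take characteristic kernels, a set $A$ with $0<P_0(A)<1$, and $\eps$ small. Order $\log d$ runs are needed even if the laws are known: when $Y=\one_{X_k\in A}$, the HSIC vector reveals $k$, and each run gives one bit. The lower bounds of Theorem \ref{th2} also apply to HSIC. Add an input $X_0$ with known law $P_0$ and set $Y=\one_{X_0\in A}\one_{g(X)=1}$. Then $\sqrt{\HSIC_0(Q)}$ is a known positive multiple of $Q(g=1)$.
\end{remark}

\section{Conclusion and Prospect}

For a fixed total perturbation, the effect of second-level uncertainty on all the input laws can be measured at a cost independent of their number. This holds for unrestricted marginals. Among the families satisfying (H), it holds exactly for those with a centered ellipsoid as tangent body. No fixed sampling law gives this property to a single loop over such a family. The runs of Algorithm \ref{alg1} are still conditionally i.i.d., but their sampling law is itself random.

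These results count simulator runs only. The optimization over the weights is non-convex, our exponents are far from practical, and no numerical study has been made. Finding the best exponents is a natural next step. It would also be useful to treat quantities that are not functions of finitely many Hilbert-valued means, such as Sobol' indices.

\appendix

\section{Proof of Proposition \ref{stab}}\label{appA}

The derivative of $\prod_k(1+u_k)$ in a direction $h$ has Hoeffding components $\sum_{k\in S}h_ku_{S\setminus k}$. By the Cauchy-Schwarz inequality and $|S|\le2^{|S|-1}$, its squared norm is at most
\[
\sum_S2^{|S|-1}\sum_{k\in S}\|h_k\|^2\|u_{S\setminus k}\|^2\le\|h\|^2\prod_l(1+2\|u_l\|^2)\le e^{2R^2}\|h\|^2.
\]
Integrating along the segment from $u$ to $u'$ and using $\|g\|\le1$ gives the first claim. In the second case, the difference is at most $\sum_{S\cap A\ne\emptyset}\|g_S\|(\|u_S\|+\|u'_S\|)$. We apply the Cauchy-Schwarz inequality and
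\begin{equation}\label{fock}
\sum_S2^{|S|}\|u_S\|^2=\prod_k(1+2\|u_k\|^2)\le e^{2R^2}.
\end{equation}

\section{Proof of Theorem \ref{th1}}\label{appB}

By the triangle inequality, it suffices to prove Propositions \ref{grouping}, \ref{levels} and \ref{runs}.

\subsection{Proof of Proposition \ref{grouping}}

\textbf{Two properties of the random groups.} Call $S$ \emph{separated} if $\pi$ is injective on $S$, and let
\[
\Delta=\sum_{S\text{ not separated}}2^{-|\pi(S)|}\|g_S\|^2.
\]
Reveal the values of $\pi$ on $S$ one at a time. The first repetition occurs at step $s+1$ with probability at most $s/q$, and then $|\pi(S)|\ge s$. Hence $\E\Delta\le\sum_{s\ge1}2^{-s}s/q=2/q$.

Let $\rho_j$ be the sum of the $\tau_k$ over the non-leaders of $G_j$. Expand $\rho_j^2$, and bound each diagonal term $\tau_k^2$ by $\tau_k$ times the effect of the leader. This gives $\rho_j^2\le\sum_{k\ne l\in G_j}\tau_k\tau_l$, where the sum is over ordered pairs. Therefore
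\begin{equation}\label{rho}
\E\sum_j\rho_j^2\le\frac1q\Big(\sum_k\tau_k\Big)^2\le\frac1{4q}.
\end{equation}

\textbf{Construction of a product law.} Clearly $\A_{K'}\subset\A_{K'}^\pi$. Conversely, let $Q$ have density $L=\prod_jL^{(j)}(x_{G_j})$, where each $L^{(j)}$ is a density. Put $v_j=\|L^{(j)}-1\|^2$, and suppose that $\kappa(Q)=\prod_j(1+v_j)\le K'$. The Hoeffding components factorize as $L_S=\prod_jL^{(j)}_{S\cap G_j}$, so
\begin{equation}\label{groupfock}
\sum_S2^{|\pi(S)|}\|L_S\|^2=\prod_j(1+2v_j)\le K^2.
\end{equation}
Let $1+u_k$ be the $k$-th marginal density of $Q$. Then $L_S=u_S$ for separated $S$, and $\sum_{k\in G_j}\|u_k\|^2\le v_j$ by orthogonality.

The product of these marginals may violate the constraint on $\kappa$, so we shrink them. Set $\lambda_j=(1+v_j)^{-1/2}$. Let $u'_k=u_k$ if $k$ is a leader and $u_k'=\lambda_{\pi(k)}u_k$ otherwise. Each $1+u'_k$ is a density. In a group $G_j$, let $a$ be the value of $\|u_k\|^2$ at the leader, and let $b$ be its sum over the other inputs. The inequality $x/(1+x)\le\log(1+x)$ at $x=b/(1+a)$ gives
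\[
\prod_{k\in G_j}(1+\|u'_k\|^2)\le(1+a)\exp\Big(\frac b{1+a+b}\Big)\le1+a+b\le1+v_j.
\]
Thus the product law $Q'$ with density $L'=\prod_k(1+u_k')$ satisfies $\kappa(Q')\le K'$. The bound $K^2$ in \eqref{groupfock} also holds for $L'$.

\smallskip
\textbf{Comparison of the means.} For separated $S$ we have $L_S'=\lambda_SL_S$, where $\lambda_S$ is the product of the $\lambda_{\pi(k)}$ over the non-leaders $k\in S$. Moreover, $(1-\lambda_S)^2\le1-\lambda_S\le\sum_k(1-\lambda_{\pi(k)})$, with the sum over the same $k$. Apply the Cauchy-Schwarz inequality and \eqref{groupfock} to the two kinds of sets $S$:
\[
\|\E_Qg-\E_{Q'}g\|\le\sum_S\|g_S\|\|L_S-L_S'\|\le2K\sqrt\Delta+K\Big(\sum_j(1-\lambda_j)\rho_j\Big)^{1/2}.
\]
Since $\sum_j(1-\lambda_j)^2\le\sum_j\log(1/\lambda_j)\le K$, this is at most $2K\sqrt\Delta+K^{5/4}(\sum_j\rho_j^2)^{1/4}$, uniformly in $Q$ and $K'$. Jensen's inequality bounds its expectation by $2K\sqrt{2/q}+K^{5/4}(4q)^{-1/4}\le4(K^5/q)^{1/4}$.

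\subsection{Proof of Proposition \ref{levels}}

We may assume $m\ge K$, since the sets lie in the unit ball. Fix $\pi$. We replace the $q$ factors one at a time by the uniform space $[m]$, which acts through the levels. It suffices to show that each replacement costs at most $7(K^3/m)^{1/4}$ in expectation.

At step $j$, condition on the levels of the earlier groups. Let $\nu$ be the current reference law of the factors other than $j$. Let $\mu$ be the law of group $j$, and $\hat\mu$ the empirical law of its levels. These levels are still i.i.d.\ with law $\mu$. Regard $G(z)=g(z,\cdot)$ as an element of the unit ball of $L^2(\nu;\Hb)$.

Before and after the replacement, the attainable set is a union over the same product densities $L$ with respect to $\nu$, subject to $\|L\|^2\le K'$. The member indexed by $L$ is the convex set
\[
\Big\{\E\Big[w\int G(z)L\,\mathrm d\nu\Big]:\ w\ge0,\ \E w=1,\ \E w^2\le\kappa\Big\},\qquad\kappa=K'/\|L\|^2\in[1,K],
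\]
where $w$ is a function on the $j$-th factor and $\E$ integrates over that factor. The Hausdorff distance between bounded convex sets is the supremum, over unit vectors, of the absolute difference of their support functions. For a unit vector $y\in\Hb$, put $h(z)=\langle G(z),Ly\rangle$. Then $|h|\le1$ and $\|Ly\|\le\sqrt K$. The support function at $y$ is
\begin{equation}\label{dual}
\sup_w\E[wh]=\inf_{t\in\mathbb R}\Big\{t+\sqrt{\kappa\,\E(h-t)_+^2}\Big\}.
\end{equation}
This known formula (see \cite{Duchi}) follows from the minimax theorem applied to $t+\E[w(h-t)]$, with $w$ in the weakly compact convex set $\{w\ge0,\ \E w^2\le\kappa\}$.

Taking suprema over all such $h$, define
\[
D_1=\sup_h|(\mu-\hat\mu)h|,\qquad D_2=\sup_{h,\,|t|\le1}|(\mu-\hat\mu)(h-t)_+^2|.
\]
Passing from $\mu$ to $\hat\mu$ changes $(\E(h-t)_+^2)^{1/2}$ by at most $\sqrt{D_2}+D_1$. This is clear for $t\ge-1$. For $t=-1-s$ with $s>0$, the quantity under the root is $\E(h+1)^2+2s\E(h+1)+s^2$. Changing its first term moves the root by at most $\sqrt{D_2}$. Changing its second term moves the root by at most $D_1$, because both roots are at least $s$. By \eqref{dual}, the replacement costs at most $\sqrt K(\sqrt{D_2}+D_1)$, uniformly in $K'$.

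Now $\E D_1\le\sqrt K\,\E\|(\mu-\hat\mu)G\|\le\sqrt{K/m}$. Similarly, the expected absolute Rademacher supremum of the functions $h-t$, $|t|\le1$, is at most $(\sqrt K+1)/\sqrt m$. By the contraction inequality \cite[Theorem 4.12]{LT}, composition with an $\ell$-Lipschitz map vanishing at $0$ multiplies this supremum by at most $2\ell$. The map $x\mapsto x_+^2$ is $4$-Lipschitz on $[-2,2]$, so symmetrization gives $\E D_2\le32\sqrt{K/m}$. The expected cost is therefore at most $\sqrt K(6(K/m)^{1/4}+(K/m)^{1/2})\le7(K^3/m)^{1/4}$.

\subsection{Proof of Proposition \ref{runs}}

Condition on $\pi$ and on the levels. The pairs $(I^{(i)},\Gamma_i)$ are then independent, also for a stochastic simulator. Truncating $W$ at $M$ creates a bias of norm at most $\E(W-M)_+\le K/M$.

Round each $w_j(a)\in[0,m]$ down to a multiple of $(nqm^{q-1})^{-1}$. This changes $W$ by at most $1/n$ everywhere. The number $\mathcal N$ of rounded arrays satisfies $\log\mathcal N\le qm\log(1+nqm^q)\le4q^2m\log n$.

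For one rounded array, consider the distance between the truncated average and its expectation. It has mean at most $M/\sqrt n$ and bounded differences $2M/n$. It is therefore sub-Gaussian about its mean, with variance factor $M^2/n$. The expected supremum of the error is at most
\[
\frac KM+\frac2n+\frac{M(1+\sqrt{2\log\mathcal N})}{\sqrt n}.
\]
The choice of $M$ gives the result.

\section{Proof of Theorem \ref{th2}: upper bounds}\label{appC}

\subsection{Consequences of (H)}

The set $T^*=T\cup\bigcup_{r>0}T_r$ is totally bounded. Indeed, $T_r$ is close to $T$ for $r\le r_0$ with $r_0$ small, and lies in the relatively compact set $[0,1/r_0]\cdot\U$ for $r>r_0$. Hence $R_0=\sup_{v\in T^*}\|v\|$ is finite, and $\|u\|\le R_0\sqrt{D(u)}$ on $\U$. We set $R=R_0\sqrt{2B}$.

By approximating a finite net of $T^*$ with simple functions, we obtain for each $\eta>0$ a finite partition into cells such that
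\begin{equation}\label{cells}
\|v-\bar v\|\le\eta\qquad\text{for all }v\in T^*.
\end{equation}
Also, $\lambda T_{\lambda r}\subset T_r$ for $0<\lambda\le1$. Thus $T$ is star-shaped about $0$.

For a finite index set $O$ and $b\ge0$, define
\[
\U_b=\Big\{u\in\U^O:\sum_kD(u_k)\le b\Big\},\qquad
\mathcal T_b=\Big\{(r_kv_k)_{k\in O}:\ r_k\ge0,\ v_k\in T,\ \sum_kr_k^2\le b\Big\}.
\]

\begin{lemma}\label{swap}
For every $\eta>0$ there is $s\ge1$, independent of $O$ and of $b\le B$, with the following property. In any element of $\U_b$ or $\mathcal T_b$, one can set at most $s$ coordinates to zero so that the result is within $\eta$ of the other set.
\end{lemma}

\emph{Proof.} Choose $r_0$ such that $d_H(T_r,T)<\eta/\sqrt B$ for $r\le r_0$. For an element of $\U_b$, put $r_k=\sqrt{D(u_k)}$. In both cases, set to zero the coordinates with $r_k>r_0$, of which there are at most $B/r_0^2$. Each remaining nonzero coordinate can be moved from $r_kT_{r_k}$ to $r_kT$, or conversely, by a distance at most $r_k\eta/\sqrt B$. Summing the squares concludes the proof. \hfill$\square$

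\subsection{Proof of part (a)}

Here $C$ denotes constants that depend only on $R_0$ and $B$. Fix $\eta>0$ and a partition satisfying \eqref{cells}, and then fix $e$ and $\alpha$. Let $s$ be given by Lemma \ref{swap}. The lemma also applies to the laws on $\{-1,1\}$ with mean $t$, with cost $\log(1+t^2)$ and total cost $B/\alpha^2$. We enlarge $s$ to cover this case too. None of these choices depends on $\theta$.

\smallskip
\textbf{Screening.} By \eqref{rho}, if $q_0\ge1/(\delta\theta^4)$, then $\rho_j\le\theta^2$ for all $j$ with probability at least $1-\delta/4$. We make all the estimates of Step 1 accurate with probability at least $1-\delta/4$, and work on these two events.

A retained group has $\tau(G)\ge7\theta/8$, so $|J|\le1/\theta$. Its leader has $\tau_k\ge7\theta/8-\theta^2\ge3\theta/4$. The non-leaders of all the retained groups have a total effect at most $\theta$. Every $k\in O$ has $\tau_k\le2\theta$. A subset $A$ of a retained group has $\tau(A)\ge3\theta/4$ if it contains the leader, and $\tau(A)\le\theta/8$ otherwise. Accurate estimates in Step 2 therefore give the correct cells.

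\smallskip
\textbf{Approximation of the target.} We modify $\mathcal S_B(g)$ four times and use Proposition \ref{stab} to bound each change in Hausdorff distance. Let $u\in\U^J$ denote the perturbation of the leaders.
\begin{enumerate}
\item Set to zero the perturbations of the non-leaders of the retained groups. This costs $C\sqrt\theta$. The perturbation on $O$ now ranges over $\U_{b(u)}$.
\item Replace $\U_{b(u)}$ by $\mathcal T_{b(u)}$. By Lemma \ref{swap} and $\tau_k\le2\theta$ on $O$, this costs $C(\eta+\sqrt{s\theta})$.
\item Replace every perturbation by its conditional expectation. By \eqref{cells}, the array moves by at most $\eta\sqrt B$, which costs $C\eta$. The set now consists of the points
\[
H_u(t)=F_g\big(\bar u,\ 0,\ (\alpha t_k\cdot e)_{k\in O}\big),\qquad t\in\mathbb R^{O\times[p]},\quad|t|^2\le b(u)/\alpha^2.
\]
\item Replace this constraint on $t$ by
\begin{equation}\label{binary}
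t\in[-1,1]^{O\times[p]},\qquad\sum_{k,l}\log(1+t_{kl}^2)\le b(u)/\alpha^2.
\end{equation}
We apply Lemma \ref{swap} to the binary family. Setting $s$ entries of $t$ to zero affects at most $s$ inputs of $O$, and $\|\alpha t_k\cdot e\|\le\alpha R_0|t_k|$. The cost is again $C(\eta+\sqrt{s\theta})$.
\end{enumerate}
All the arrays above have norm at most $R$. In the last modification, this follows from $x^2\le2\log(1+x^2)$ on $[-1,1]$. We choose first $\eta$ and then $\theta$ so that the total cost is at most $\eps/2$.

\smallskip
\textbf{Estimation.} Suppose first that the auxiliary simulator uses the true cells. Its output has norm at most $1$ in a direct sum of copies of $\Hb$. If $z$ has independent entries with means $t$, its law has $\kappa=\prod_{k,l}(1+t_{kl}^2)$. The $X_k$ are then independent, with densities $1+\alpha t_k\cdot e$ on $O$, so $\Lambda_u\E\Gamma=H_u(t)$. By \eqref{binary}, the modified target is exactly
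\[
\bigcup_{u:\,b(u)\ge0}\Lambda_u\A_{\exp(b(u)/\alpha^2)},
\]
where the sets $\A$ are those of the auxiliary simulator.

On a cell $c$ we have $0\le1+\bar u_k\le1/P_0(c)$, and $|J|\le1/\theta$. The norms of the $\Lambda_u$ are thus bounded in terms of the partition and $\theta$. By Theorem \ref{th1} and Markov's inequality, a number of auxiliary runs independent of $d$ estimates this union within $\eps/2$, with probability at least $1-\delta/4$. These runs require a number of estimates of $\tau$ that is also bounded independently of $d$. We make all of them accurate with probability at least $1-\delta/4$. The algorithm then uses the true cells, which proves (a).

\subsection{Proof of the upper bound in part (c)}

Take $O=[d]$ and a partition into $\ell$ cells satisfying \eqref{cells}. The set $\{\bar u:u\in\U_B\}$ lies in a ball of radius $R$ in dimension at most $\ell d$. It contains an $\eta$-net of size at most $(1+2R/\eta)^{\ell d}$. By Proposition \ref{stab}, the maximum of $F_g$ on this net is within $C\eta$ of $V(g)$. Each element of the net defines a density with second moment at most $e^{R^2}$. Sample from $P$ and use importance weights truncated at $e^{R^2}/\eta$. The bias is at most $\eta$. Hoeffding's inequality and a union bound make all the sampling errors at most $\eta$, with probability $2/3$, from $O(d)$ runs.

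\section{Proof of Theorem \ref{th2}: lower bounds}\label{appD}

\subsection{Random simulators}

Fix a finite partition of $\X_0$ into at least two cells of positive probability. Products of $d$ cells are called \emph{boxes}. Let $\psi:\X_0^d\to[-1/2,1/2]$ be constant on boxes. Draw a simulator $g$ that is constant on boxes, with independent values in $\{-1,1\}$ of means $\psi$. We define $V(\psi)$ in the same way as $V(g)$. By \eqref{fock} and the pick-freeze identity with $E$ uniformly random,
\begin{equation}\label{noise}
\E|V(g)-V(\psi)|^2\le e^{2R^2}\,\E\big[(g-\psi)(X)(g-\psi)(X^E)\big]\le e^{2R^2}\Big(\frac{1+\sum_cP_0(c)^2}2\Big)^d\longrightarrow0.
\end{equation}
The second inequality holds because only pairs of points in the same box contribute.

In each of the two proofs, we construct two random choices of $\psi$. With probability tending to $1$, they put $V(g)$ on opposite sides of a fixed interval of length greater than $2\eps$. An estimator that succeeds with probability $2/3$ would give a test whose acceptance probabilities differ by at least $1/3-o(1)$. We show that no such test exists.

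\subsection{Proof of part (b)}

\textbf{The function $\sigma^2$ is not a polynomial.} The support function $\sigma(\xi)=\sup_{v\in T}\langle\xi,v\rangle$ is nonnegative, sublinear and continuous on $L_0^2(P_0)$. Suppose that $\sigma^2$ satisfies the parallelogram identity on centered simple functions. By continuity and the Jordan-von Neumann theorem, $\sigma(\xi)=\|A\xi\|$ for a bounded self-adjoint operator $A$. The closed convex hull of $T$ is then the image of the unit ball under $A$. The points $Ah$, with $h\perp\ker A$ and $\|h\|=1$, are extreme in this image. By Milman's theorem, the extreme points of the closed convex hull of the compact set $T$ belong to $T$. As $T$ is star-shaped, it equals that image, contrary to the hypothesis.

The identity therefore fails on the space $\mathcal V$ of centered functions constant on the cells of some finite partition. Since $\sigma^2$ is positively homogeneous of degree $2$, it is not a polynomial on $\mathcal V$.

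Fix an integer $p>2/\gamma$. By linear independence, some finitely supported signed measure on $\mathcal V$ annihilates all the polynomials of degree less than $p$, but not $\sigma^2$. Normalizing its positive and negative parts gives probability laws $\nu_0$ and $\nu_1$ with the same moments of order less than $p$. After relabeling, they satisfy
\[
v_0<v_1,\qquad\text{where }v_i=\Big(B\int\sigma^2\,\mathrm d\nu_i\Big)^{1/2}.
\]
By rescaling, we may assume that the functions in their supports are bounded by $1$.

\smallskip
\textbf{The two values are separated.} Under hypothesis $i$, draw $\xi_1,\dots,\xi_d$ independently from $\nu_i$. For a constant $\lambda\in(0,1]$, set
\[
\ell(x)=d^{-1/2}\sum_k\xi_k(x_k),\qquad\psi=\tfrac12\sin(\lambda\ell).
\]
We have $F_\ell(u)=d^{-1/2}\sum_k\langle\xi_k,u_k\rangle$. Its supremum over $\mathcal T_B$ is $(Bd^{-1}\sum_k\sigma(\xi_k)^2)^{1/2}$. By Lemma \ref{swap}, this differs from $V(\ell)$ by at most $\eta+sR/\sqrt d$, for any $\eta>0$. Hence $V(\ell)\to v_i$ in probability.

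Under $P$, the variable $\ell$ is centered and sub-Gaussian with variance factor $1$. For any admissible $Q$, we thus have $\E_Q|\ell|^3\le e^{R^2/2}(\E_P\ell^6)^{1/2}\le C$. Since $|\sin x-x|\le|x|^3/6$, Equation \eqref{noise} yields
\[
|V(g)-\lambda v_i/2|\le C\lambda^3+o_{\mathbb P}(1).
\]
For a small fixed $\lambda$, this gives the required separation with $\eps=\lambda(v_1-v_0)/16$.

\smallskip
\textbf{No sequential test distinguishes them.} Let $n=\lfloor d^{1-\gamma}\rfloor$. By conditioning on its random seed, we may assume that the test is deterministic. We may also assume that it queries exactly $n$ distinct boxes. Its $j$-th point $x^j$ is a function of the earlier answers $y_1,\dots,y_{j-1}$. Given the $\xi_k$, it accepts with probability
\[
\Pi(\xi_1,\dots,\xi_d)=\sum_{y\in\mathcal Y}\prod_{j=1}^n\frac{1+y_j\psi(x^j)}2
\]
for some $\mathcal Y\subset\{-1,1\}^n$. This formula defines an entire function of the $\xi_k$.

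Fix all the arguments except the $k$-th. Set $\xi_k=za$, where $a\in\mathcal V$ is bounded by $1$ and $z\in\mathbb C$. Denote the resulting functions by $\psi_z$ and $\Pi_a(z)$. For $|z|\le\sqrt{d/n}$, the argument of the sine moves from a real value by at most $n^{-1/2}$. Since $\cosh1<2$, we obtain $|\psi_z-\psi_0|\le n^{-1/2}$. Let $\E_0$ refer to the law of the answers at $z=0$. Then
\[
\Pi_a(z)=\E_0\Big[\one_{y\in\mathcal Y}\prod_{j=1}^n(1+\Delta_j)\Big],\qquad\Delta_j=\frac{y_j(\psi_z-\psi_0)(x^j)}{1+y_j\psi_0(x^j)}.
\]
Given the earlier answers, $\Delta_j$ has mean zero and modulus at most $2n^{-1/2}$. Therefore $\E_0\prod_j|1+\Delta_j|^2\le(1+4/n)^n$, and $|\Pi_a(z)|\le e^2$ on the disc $|z|\le\sqrt{d/n}$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $\Pi_a$ at $0$ has modulus at most $e^2(n/d)^{j/2}$. It is a homogeneous polynomial of degree $j$ in $a$, so it has the same mean under $\nu_0$ and $\nu_1$ when $j<p$. For $d\ge4n$, switching the law of $\xi_k$ from $\nu_0$ to $\nu_1$ thus changes $\E\Pi$ by at most $4e^2(n/d)^{p/2}$. Switching the $d$ laws in turn changes it by at most $4e^2d^{1-\gamma p/2}$, which tends to $0$. This proves (b).

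\subsection{Proof of the lower bound in part (c)}

\textbf{The two hypotheses.} Since $T\neq\{0\}$, there is a centered simple function $\xi$ with variance $1$ and $\sigma(\xi)>0$. We take its level sets as cells, after modifying it on a null set if needed. Under the null hypothesis, $\psi=0$. Under the alternative, $\omega$ is uniform in $\{-1,1\}^d$ and
\[
\psi=\psi_\omega=\tfrac14\big(e^{-1/2}-\cos\ell_\omega\big),\qquad\ell_\omega(x)=d^{-1/2}\sum_k\omega_k\xi(x_k).
\]
Fix $0<r\le\min(\sqrt B,1/\sigma(\xi))$. By (H), there are $u^{(d)}\in\U$ with $D(u^{(d)})\le r^2/d$ and $\sqrt d\langle\xi,u^{(d)}\rangle\to r\sigma(\xi)$. Apply this perturbation to the inputs with $\omega_k=1$. For all $\omega$ outside a set of vanishing probability, the proportion of these inputs is $1/2+o(1)$. By the central limit theorem, $\ell_\omega$ is then asymptotically normal with mean $r\sigma(\xi)/2$ and variance $1$. Hence
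\[
V(\psi_\omega)\ge v-o_{\mathbb P}(1),\qquad v=\tfrac14e^{-1/2}\big(1-\cos(r\sigma(\xi)/2)\big)>0.
\]

Let $\mu$ be the sampling law. Call a box $\mathbf c$ \emph{good} if $\mu(\mathbf c)\le MP(\mathbf c)$. The other boxes have total $P$-probability at most $1/M$. Under both hypotheses, we reset $g=1$ on them. By the Cauchy-Schwarz inequality, this changes $V(g)$ by at most $2e^{R^2/2}M^{-1/2}$. We fix $M$ so that this is at most $v/8$. By \eqref{noise}, with probability tending to $1$, we then have $V(g)\le v/4$ under the null and $V(g)\ge3v/4$ under the alternative. Take any $\eps<v/4$.

\smallskip
\textbf{The two samples are close.} Let $n\le cd$, with $c\le1$. The probability that two points fall in the same good box is at most $n^2M\max_{\mathbf c}P(\mathbf c)$, which tends to $0$. Up to a vanishing total variation error, we may therefore treat the answers in good boxes as independent, given the points and $\omega$. The likelihood ratio is then $\E_\omega\prod_i(1+y_i\psi_\omega(x^i))$, where the product is over the points in good boxes.

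Let $\mu'$ be the restriction of $\mu$ to the good boxes, and let $\omega'$ be an independent copy of $\omega$. Products of distinct sets of signs $y_i$ are orthonormal under the null, so
\[
1+\chi^2=\sum_{j=0}^n\binom nj\int\Big(\E_\omega\prod_{i\le j}\psi_\omega(x^i)\Big)^2\mathrm d\mu'^{\otimes j}
\le\sum_{j=0}^n\binom njM^j\,\E\langle\psi_\omega,\psi_{\omega'}\rangle^j
\le\E e^{nM|\langle\psi_\omega,\psi_{\omega'}\rangle|}.
\]
The first inequality holds because the integrands are nonnegative and constant on products of boxes. The inner product is that of $L^2(P)$.

Uniformly over $|a_k|\le2$, the cumulant expansion gives
\[
\E_P\cos\Big(d^{-1/2}\sum_ka_k\xi(X_k)\Big)=\exp\Big(-\frac1{2d}\sum_ka_k^2\Big)+O(1/d).
\]
Indeed, the cubic term is purely imaginary and of order $d^{-1/2}$, so it affects the real part only at order $1/d$. With $\varrho=d^{-1}\sum_k\omega_k\omega'_k$, it follows that
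\[
|\langle\psi_\omega,\psi_{\omega'}\rangle|=\frac{\cosh\varrho-1}{16e}+O(1/d)\le\varrho^2+C/d.
\]
A Rademacher sum satisfies $\E e^{td\varrho^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Thus $1+\chi^2\le e^{cMC}(1-2cM)^{-1/2}$ when $cM<1/2$. For a small enough $c$, independent of $\mu$, the total variation distance between the two samples is at most $1/10+o(1)$. This completes the proof of Theorem \ref{th2}.

\section{Proof of Corollary \ref{cor}}\label{appE}

Let $K$ bound $\kappa(Q)$ over the admissible laws. In the setting of Theorem \ref{th2}, one can take $K=e^{R^2}$. Let $\Psi=\phi\circ\mathcal M$, and let $\tau_k$ be its effects \eqref{tau}.

For $Q$ with density $\prod_l(1+u_l)$, set $h=(1+u_k)(\phi_k-\E_Q\phi_k)$. This function of $x_k$ is centered under $P_k$, and $\|h\|^2\le4(1+\|u_k\|^2)$. The cross-covariance defining $\HSIC_k(Q)$ equals $\sum_{S\ni k}\E_P[hu_{S\setminus k}\otimes\Psi_S]$. By the Cauchy-Schwarz inequality,
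\[
\HSIC_k(Q)\le2\|h\|^2\tau_k\prod_{l\ne k}(1+2\|u_l\|^2)\le8K^2\tau_k.
\]

Let $\theta=\eps/(8K^2)$. The second identity in \eqref{pf} uses the same runs for every $k$. Hence $O(\theta^{-2}\log(2d/\delta))$ runs estimate all the $\tau_k$ within $\theta/4$, with probability at least $1-\delta/2$. Let $J$ be the set of inputs whose estimate is at least $\theta/2$. On this event, $|J|\le2/\theta$, and $\HSIC_k(Q)\le\eps$ for every $k\notin J$ and every admissible $Q$. We report $0$ for these coordinates.

With independent runs, apply Theorem \ref{th1} or Theorem \ref{th2}(a) to
\[
g=(2|J|+1)^{-1/2}\big(\Psi,\ (\phi_k)_{k\in J},\ (\phi_k\otimes\Psi)_{k\in J}\big).
\]
Undo the normalization, project each block onto its unit ball and apply the formula for HSIC. This map sends $\E_Qg$ to $(\HSIC_k(Q))_{k\in J}$. It is Lipschitz with constant $C\sqrt{2|J|+1}$ for the maximum norm. An accuracy $c\eps\sqrt\theta$ with probability $1-\delta/2$ is therefore enough, and its cost is independent of $d$. The design of Algorithm \ref{alg1} does not depend on $g$, so in the setting of Theorem \ref{th1} it can be drawn before $J$ is known.

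\end{document}
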